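# Depth Breaks Spectral Alignment in Untrained Graph Convolutional Generators: A Sharp Degree Threshold on Two-Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** An untrained graph neural network denoises a signal by fitting it and stopping early. For a two-layer graph convolutional generator, Rey, Segarra, Heckel, and Marques explain this through an alignment between the leading eigenvectors of the squared Jacobian and those of the graph. They argue from experiments that the alignment persists at larger depth. We show that under their degree assumption it can fail completely from three layers on. We study the infinite-width kernel of an $L$-layer generator on the symmetric two-block model with $N$ nodes and expected degree $\log^2N\ll d\le N/2$. The filter is a fixed nonconstant polynomial with nonnegative coefficients whose lowest term has degree $k$. For $L\ge3$ and $k\ge1$, alignment has a sharp threshold at $d\asymp N^{1/(kL+1)}$, and we compute its constant. Below the threshold, the two leading eigenvectors are asymptotically orthogonal to the community eigenvector, and the second is a filtered degree sequence. For $L\ge3$ and $k=0$, which includes the filter $I+A$, the same orthogonality holds for every $d=o(N)$.

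**Index Terms:** Graph signal denoising, untrained networks, neural tangent kernel, stochastic block model.

## I. Introduction

Measurements collected over networks are usually noisy, and clean training examples are often unavailable. Untrained networks need no such examples. Their weights are fitted to one noisy observation, and the fit is interrupted before the noise is reproduced. In a wide network, the order in which signals are fitted is set by the eigenvectors of the squared Jacobian [2].

The graph convolutional generator (GCG) of [1] applies this idea to graph signals. Its guarantee rests on [1, Lemma 1], which concerns a simplified two-layer GCG on a stochastic block model (SBM) with $K$ communities and degrees $\omega(\log N)$. The lemma states that the $K$ leading eigenvectors of the squared Jacobian and of the normalized adjacency matrix span nearly the same space. The generators used in practice are deeper. Based on a five-layer experiment with 64 nodes, [1, Sec. IV-B] argues that the lemma carries over to them. We determine how far that extension is possible on the basic two-community model.

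**Contributions and outline.** For the infinite-width kernel, the symmetric two-block SBM with $\log^2N\ll d\le N/2$, and fixed nonconstant filters with nonnegative coefficients, we prove the following.

1. If $L\ge3$ and the filter has an identity term, alignment fails whenever $d/N$ is below a constant. If $d=N^{o(1)}$, no fixed number of leading eigenvectors captures the communities (Th. 1).
2. If $L\ge3$ and the lowest term of the filter has degree $k\ge1$, alignment switches from complete to absent as $N/d^{kL+1}$ crosses an explicit constant (Th. 2).
3. At $L=2$ alignment holds throughout (Prop. 1). At $L\ge3$, the error bound of [1, Th. 1] fails for the kernel dynamics when $d^{kL+1}=o(N)$ (Cor. 1).

Sec. II fixes the model, Sec. III states the results, and Sec. IV presents the intermediate lemmas. The proofs are in the appendices.

### A. Related works

The closest analysis at depth is that of Sabanayagam, Esser, and Ghoshdastidar [3]. They compute the tangent kernel of a deep graph convolutional network on an SBM after replacing the adjacency matrix by its expectation. On the symmetric model, that kernel is block-constant at every depth. The effect studied here comes from the fluctuations that this replacement removes.

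Krishnagopal and Ruiz [4] prove convergence of graph tangent kernels and their spectra to a graphon limit. The competing eigenvalues here are of smaller order than the largest one, so a limit at that scale does not order them. Oversmoothing [5] concerns growing depth, whereas our depth is fixed. In the failure mode of [6], the informative eigenvector is not a leading eigenvector of the graph, whereas here it is.

We use the dual activations and tensor feature maps of [7]. The square-root singularity of the ReLU tangent kernel is known [8]. Low-rank terms caused by fluctuating norms also arise in Taylor expansions of Euclidean kernel matrices [9], [10].

## II. Graphs and deep generators

### A. Graph model and filters

Let $B$ be the $0/1$ adjacency matrix, $d_i$ the degrees, $D$ the degree matrix, and $A=D^{-1/2}BD^{-1/2}$. Let $V_2=[v_1,v_2]$ collect the eigenvectors of the two largest eigenvalues of $A$.

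**Assumption 1.** The labels $\chi\in\{\pm1\}^N$ satisfy $\mathbf 1^\top\chi=0$. For $i<j$, edges are independent with probabilities $(1+\lambda\chi_i\chi_j)d/N$. Here $\lambda\in(0,1)$ is fixed, $d/\log^2N\to\infty$, and $d\le N/2$.

**Assumption 2.** The filter is $H=h(A)$, where $h(t)=\sum_{m=k}^{M-1}h_mt^m$ is fixed and nonconstant, $h_m\ge0$, $h_k>0$, and $h(1)=1$.

Assumption 1 is a special case of [1, Ass. 1]. The normalization $h(1)=1$ only rescales the kernel.

### B. The squared Jacobian

The GCG computes $Y^{(\ell)}=\mathrm{ReLU}(HY^{(\ell-1)}\Theta^{(\ell)})$ for $\ell<L$ and outputs $HY^{(L-1)}\Theta^{(L)}$. The input $Y^{(0)}$ and the initial weights are iid centered Gaussian. Define

$$\kappa_0(\rho)=\tfrac12+\tfrac1\pi\arcsin\rho,\qquad \kappa_1(\rho)=\rho\,\kappa_0(\rho)+\tfrac1\pi\sqrt{1-\rho^2}.$$

Both functions have nonnegative Taylor coefficients $\kappa_{j,n}$ that sum to one, and $\kappa_1'=\kappa_0$.

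For a fixed graph and a common width tending to infinity, the rescaled squared Jacobian converges to the tangent kernel $\mathcal X_L$ [3], [11]. We take its recursion as our definition. Set $\Sigma_1=\mathcal X_1=H^2$, let $s_{\ell,i}^2=\Sigma_{\ell,ii}$, and let $R_\ell$ be the correlation matrix of $\Sigma_\ell$. With functions applied entrywise,

$$\Sigma_{\ell+1}=H\big(s_\ell s_\ell^\top\odot\kappa_1(R_\ell)\big)H,\qquad \mathcal X_{\ell+1}=\Sigma_{\ell+1}+H\big(\kappa_0(R_\ell)\odot\mathcal X_\ell\big)H.\tag{1}$$

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\mathcal X_L$, with eigenvectors $w_j$, and put $W_r=[w_1,\dots,w_r]$. We say that *alignment holds* if $\min_O\|V_2-W_2O\|_F\to0$, where $O$ ranges over orthogonal matrices.

Limits and the symbols $O(\cdot)$ and $o(\cdot)$ are understood in probability as $N\to\infty$. Constants $c,C>0$ depend only on the fixed parameters. For matrices, $\le$ is the entrywise order, $\succeq$ is the semidefinite order, and $\|\cdot\|$ is the spectral norm.

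## III. Limits of spectral alignment

Assumptions 1 and 2 are in force from here on. The parameter that governs the results is

$$\nu=N/d^{kL+1}.$$

### A. Filters with an identity term

**Theorem 1.** *Let $k=0$ and $L\ge3$. For every fixed $r\ge1$, with probability tending to one,*

$$\|W_{r+1}^\top v_2\|^2\le C\,d^r/N+o(1).$$

With $r=1$, the overlap vanishes for every $d=o(N)$. It stays away from one even on dense graphs with a small enough constant edge density. If $d=N^{o(1)}$, it vanishes for every fixed $r$.

### B. Filters without an identity term

Let $\mathrm{Cat}_n$ denote the Catalan numbers, and define

$$\nu_*=\frac{8\,(h(\lambda)/h_k)^{2L}}{\mathrm{Cat}_k\left[\mathrm{Cat}_{k(L-1)}+(1-2/\pi)\,\mathrm{Cat}_k\,\mathrm{Cat}_{k(L-2)}\right]}.$$

**Theorem 2.** *Let $k\ge1$ and $L\ge3$.*

*(a) If $\limsup\nu<\nu_*$, alignment holds.*

*(b) If $\liminf\nu>\nu_*$, then $\|W_2^\top v_2\|\to0$. Moreover, $w_2$ is asymptotically parallel to the centered version of the filtered degree sequence $h(D^{-1}B)D\mathbf 1$.*

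For $H=A$ and three layers, the transition occurs at

$$d^4=\frac{3-2/\pi}{8\lambda^6}\,N.$$

Thus the degree needed for alignment is polynomial in $N$. Three is the first depth at which this happens.

**Proposition 1.** *For $L=2$ and every $k\ge0$, alignment holds for the kernel (1).*

### C. Consequence for early stopping

Given an observation $x$ and a step size $0<\eta\le1/\sigma_1$, the kernel dynamics started from zero output are $\hat x_t=(I-(I-\eta\mathcal X_L)^t)x$.

**Corollary 1.** *Let $L\ge3$ and $\nu\to\infty$, and take the bandlimited signal $x_0=v_2$. With probability tending to one, for all $t$ and all observations $x$,*

$$\|\hat x_t-x_0\|\ge1-\Big(C\sqrt{t\eta\sigma_2/\nu}+o(1)\Big)\|x\|.$$

In our notation, the bound of [1, Th. 1] for $x=x_0$ is $(1-\eta\sigma_2)^t$ plus arbitrarily small tolerances. At $t=\lceil3/(\eta\sigma_2)\rceil$ it would give an error of about $e^{-3}$ or less, whereas the actual error is $1-o(1)$. Fitting the communities takes at least order $\nu$ times longer than that bound predicts. The corollary does not rule out denoising at a later stopping time.

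## IV. Structure of the deep kernel

The mechanism is as follows. ReLU has a positive mean, so after one nonlinearity all nodes share a common feature component. The angle between a node's feature and that component depends on the node's degree. The next $\kappa_0$ turns these angles into an outlying eigenvalue. To make this precise, we separate the common component from the rest.

### A. Random-walk form

Put $z_i=d_i/d-1$, $E=D/d$, $P=D^{-1}B$, and $Q=h(P)=E^{-1/2}HE^{1/2}$. Define

$$T_\ell=Q^\ell E^{-1}(Q^\ell)^\top=Q^{2\ell}E^{-1},\qquad K_\ell=E^{-1/2}\mathcal X_\ell E^{-1/2}.$$

The matrices $K_\ell$ obey (1) with $H(\cdot)H$ replaced by $Q(\cdot)Q^\top$ and with initial value $T_1$. From now on, $\Sigma_\ell$ and $s_\ell$ refer to this rescaled recursion. The relevant scales are

$$\delta=d^{-k},\qquad \tau_\ell=\delta^\ell+1/N,\qquad \epsilon_\ell=\sqrt{\tau_\ell/\tau_1},\qquad \epsilon=\epsilon_{L-1}.$$

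Let $P_0=(\mathbf 1\mathbf 1^\top+\lambda\chi\chi^\top)/N$, $Q_0=h(P_0)$, and $\Xi=B/d-P_0$, so that $z=\Xi\mathbf 1$. We work on the event $\mathcal E$ on which

$$\|z\|_\infty\le C\sqrt{\log N/d},\qquad \|Pz\|_\infty\le C\sqrt{\log N}/d,\qquad \|\Xi\|\le C/\sqrt d.$$

App. A shows that $\Pr(\mathcal E^c)\le N^{-4}$. On $\mathcal E$:

- $\|E-I\|$, $\|A-P_0\|$, and $\|Q-Q_0\|$ tend to zero;
- $P$ and $Q$ are row-stochastic with bounded column sums;
- $\|z\|_\infty^2$ and $\|Pz\|_\infty$ are $o(d^{-1/2})$.

In particular, up to signs, $v_1=\mathbf 1/\sqrt N+o(1)$ and $v_2=\chi/\sqrt N+o(1)$.

### B. Common and local parts

We use graph signals $x=(x_i)$ with values in a Hilbert space. Write $\|x\|^2=\sum_i\|x_i\|^2$, let $\bar x$ be the node average, and put $[x]=\|x-\mathbf 1\bar x\|$.

For a Hilbert space $\mathcal H$, let $\mathcal F(\mathcal H)=\bigoplus_{n\ge0}\mathcal H^{\otimes n}$. For $\|a\|\le1$, let $\Phi_j(a)=\bigoplus_n\sqrt{\kappa_{j,n}}\,a^{\otimes n}$, so that $\langle\Phi_j(a),\Phi_j(a')\rangle=\kappa_j(\langle a,a'\rangle)$. The map $\phi(u)=\|u\|\Phi_1(u/\|u\|)$ preserves norms. It is 1-Lipschitz because $\kappa_1(\rho)\ge\rho$.

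Let $u_{1,i}$ be row $i$ of $QE^{-1/2}$, and let $u_{\ell+1}=Q\phi(u_\ell)$. Then $\Sigma_\ell$ is the Gram matrix of $u_\ell$. Set $\mathcal M_1=\{0\}$ and $\mathcal M_{\ell+1}=\mathcal F(\mathcal M_\ell)$. Let $\mu_{\ell,i}$ be the projection of $u_{\ell,i}$ onto $\mathcal M_\ell$, and put

$$b_{\ell,i}=\|u_{\ell,i}-\mu_{\ell,i}\|,\qquad p_{\ell,i}=(\mu_{\ell,i},b_{\ell,i}).$$

For $p=(\mu,b)$, write $s=\|p\|$, $a=\mu/s$, and $e=b/s$. Define $\varphi(p)=s\Phi_1(a)$ and $\Psi(p)=\Phi_0(a)$. The map $\varphi$ is 1-Lipschitz, being a projection of $\phi$, and $\mu_{\ell+1}=Q\varphi(p_\ell)$. Finally, set

$$g_1=0,\qquad g_{\ell+1}=\mu_{\ell+1}\oplus Q\big(\Psi(p_\ell)\otimes g_\ell\big).$$

Let $G_\ell$, $S_\ell$, and $R^0_\ell$ be the Gram matrices of $g_\ell$, $u_\ell-\mu_\ell$, and $a_\ell$, respectively. We call $G_\ell$ the *common part* of the kernel and $\Delta_\ell=K_\ell-G_\ell$ its *local part*. Subtracting the recursions gives $S_1=\Delta_1=T_1$ and

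$$S_{\ell+1}=Q(\omega_\ell\odot S_\ell)Q^\top,\qquad \Delta_{\ell+1}=S_{\ell+1}+Q\big(\kappa_0(R_\ell)\odot\Delta_\ell+J_\ell\big)Q^\top.\tag{2}$$

Here $\omega_{\ell,ij}$ is the average of $\kappa_0$ over $[R^0_{\ell,ij},R_{\ell,ij}]$, and $J_\ell=(\kappa_0(R_\ell)-\kappa_0(R_\ell^0))\odot G_\ell$.

**Lemma 1.** *On $\mathcal E$, for every fixed $\ell$:*

*(i) $T_{\ell,ii}\asymp\tau_\ell$, $\;2^{1-\ell}T_\ell\le S_\ell\le T_\ell$, and $S_\ell\succeq2^{1-\ell}T_\ell$.*

*(ii) $s_{\ell,i}^2\asymp\tau_1$, and $G_{\ell,ij}\asymp\tau_1$ if $\ell\ge2$.*

*(iii) $0\le J_\ell\le CT_\ell/\epsilon_\ell$, $\;0\le\Delta_{\ell+1}\le CT_{\ell+1}/\epsilon_\ell$, and $\Delta_{\ell+1}\succeq QJ_\ell Q^\top\succeq0$.*

The local part therefore has norm $O(1/\epsilon)$. The common part is much larger, but the next lemma shows that it contributes little in the community direction.

**Lemma 2.** *Let $y=E^{-1/2}\chi/\|E^{-1/2}\chi\|$. With probability tending to one, $y^\top\mathcal X_Ly\le C/\epsilon$. Moreover, for $\ell<L$,*

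$$[\mu_{\ell+1}]\le C\sqrt\delta\,[p_\ell]+O(d^{-1/2}),\qquad [g_{\ell+1}]\le C\sqrt\delta\big([g_\ell]+\epsilon_\ell^{-1/2}[p_\ell]\big)+O\big((\epsilon_\ell d)^{-1/2}\big).\tag{3}$$

The last lemma identifies the two competing eigenvalues. Let $\Pi=I-\mathbf 1\mathbf 1^\top/N$.

**Lemma 3.** *Let $k\ge1$, $L\ge3$, and $\liminf N\delta^L>0$. There are a scalar $\gamma\asymp1/\epsilon$, a vector $f$, and a multiple $q$ of $\Pi Qz$ such that*

$$\big\|\gamma^{-1}K_L-ff^\top-\tfrac12Q_0^{2L}-qq^\top\big\|=o(1+\nu).$$

*They satisfy $\|f\|^2/(1+\nu)\to\infty$, $\;f/\|f\|=\mathbf 1/\sqrt N+o(1)$, $\;\chi^\top q=o(\sqrt N)$, and*

$$\|q\|^2=\big(\tfrac12h(\lambda)^{2L}+o(1)\big)\,\nu/\nu_*.$$

## V. Conclusion

On the symmetric two-block model, the two-layer alignment of [1] does not extend to deeper infinite-width generators under a logarithmic degree condition. For the filters considered, the exact requirement is a degree above an explicit multiple of $N^{1/(kL+1)}$ when $k\ge1$. When $k=0$, a degree linear in $N$ is necessary. Finite widths, asymmetric block models, and the upsampling decoder of [1] are not treated here.

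## Appendix A. Proof of Lemma 1

*The event $\mathcal E$.* The bound on $z$ follows from Bernstein's inequality. Next, condition on the edges at node $i$. Then $\sum_{j\sim i}d_j$ equals $d_i$ plus a sum of independent Bernoulli variables with weights in $\{0,1,2\}$. Its mean is $d_i(d+O(1))$ and its variance is $O(d_id)$. Bernstein's inequality and a union bound give the bound on $Pz$.

The bound on $\Xi$ follows from [12, Th. 5.2]. That theorem states that if edges are independent, $N\max_{ij}\mathbb EB_{ij}\le d'$, and $d'\ge c\log N$, then $\|B-\mathbb EB\|\le C_r\sqrt{d'}$ with probability at least $1-N^{-r}$.

*Part (i).* Since $P^\top=(P_0+\Xi)E^{-1}$, every probability vector $x$ satisfies $\|P^\top x\|\le C(d^{-1/2}\|x\|+N^{-1/2})$. Iterating gives $T_{\ell,ii}\le C\tau_\ell$. Conversely, $Q^\ell\ge h_k^\ell P^{k\ell}$, and each row of $P^{k\ell}$ is a probability vector on at most $\min\{N,(2d)^{k\ell}\}$ nodes. Hence $T_{\ell,ii}\ge c\tau_\ell$.

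By induction, $0\le R_\ell^0\le R_\ell$, so $\omega_{\ell,ij}\in[\frac12,1]$. This gives the entrywise bounds on $S_\ell$. The binomial theorem and the Schur product theorem give

$$\kappa_j(R_\ell)-\kappa_j(R_\ell^0)\succeq\kappa_j'(R_\ell^0)\odot(R_\ell-R_\ell^0).\tag{4}$$

Since $\kappa_1'(R_\ell^0)\succeq\frac12\mathbf 1\mathbf 1^\top$, we get $S_{\ell+1}\succeq\frac12QS_\ell Q^\top$.

*Part (ii).* Averaging by $Q$ does not increase the largest norm of a signal, and $\|\Psi\|\le1$. This gives the upper bounds. The degree-zero coordinate of $\mu_{\ell+1,i}$ is $(Qs_\ell)_i/\sqrt\pi$, which gives the lower bounds.

*Part (iii).* We have $1-R^0_{\ell,ii}=e_{\ell,i}^2\asymp\epsilon_\ell^2$, so $R^0_{\ell,ij}\le1-c\epsilon_\ell^2$ by Cauchy–Schwarz. For $0\le\rho_0\le\rho\le1$, convexity gives $\kappa_0(\rho)-\kappa_0(\rho_0)\le(\rho-\rho_0)/\sqrt{1-\rho_0}$. Therefore

$$0\le\kappa_0(R_\ell)-\kappa_0(R^0_\ell)\le CT_\ell/(\tau_1\epsilon_\ell).\tag{5}$$

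The claims follow from (2), (4), and (5), since $\epsilon_\ell$ is nonincreasing. ∎

## Appendix B. Proof of Lemma 2

*Derivatives of the feature maps.* Along a curve $a(t)$, with $\rho=\|a\|^2=1-e^2$,

$$\Big\|\frac{d}{dt}\Phi_j(a)\Big\|^2=\kappa_j'(\rho)\|\dot a\|^2+\kappa_j''(\rho)\langle a,\dot a\rangle^2.$$

Use $\langle a,\dot a\rangle=-e\dot e$, $\;\kappa_0'\le1/(\pi e)$, $\;\kappa_0''\le1/(\pi e^3)$, and $\partial_ba=-ae/s$. This gives

$$\|D\Psi\|^2\le\frac1{\pi es^2},\qquad \|\partial_b\varphi\|\le C\sqrt e,\qquad \|\partial_b\Psi\|^2\sim\frac1{2\sqrt2\,\pi es^2}\quad(e\to0).\tag{6}$$

Fix $\ell\ge2$. On the convex hull of all values of $p_{\ell,i}$ arising on $\mathcal E$, we have $b\asymp\sqrt{\tau_\ell}$ and $s\asymp\sqrt{\tau_1}$. The lower bound on $s$ comes from the degree-zero coordinate. On this hull, therefore,

$$\Psi\text{ is Lipschitz with constant }C(\epsilon_\ell\tau_1)^{-1/2}.\tag{7}$$

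*Stable signals.* Call a graph-dependent signal $x$ *$\Lambda$-stable*, with $\Lambda\ge1$, if:

- relabeling the nodes permutes its entries;
- $\max_i\|x_i\|\le C$ on $\mathcal E$;
- $\sum_i\|x_i(B)-x_i(B')\|\le\Lambda/d$ whenever $B,B'\in\mathcal E$ differ in one edge.

Changing one edge changes $P$ by $O(1/d)$ in entrywise $\ell_1$ norm. Since $P$ has bounded column sums, $Px$ is $C\Lambda$-stable whenever $x$ is $\Lambda$-stable.

The same argument, with the Lipschitz property of $\phi$, gives $\sum_i\|u_{\ell,i}(B)-u_{\ell,i}(B')\|\le C/d$. The point $p_{\ell,i}$ is a 1-Lipschitz function of $u_{\ell,i}$, and its recursion commutes with relabeling. Thus $p_\ell$ and $\varphi(p_\ell)$ are $C$-stable, as is $z$. By (7) and induction, $\Psi(p_\ell)\otimes g_\ell$ and $g_{\ell+1}$ are $C\epsilon_\ell^{-1/2}$-stable.

*Bounding the community component.* Let $x$ be $\Lambda$-stable and put $X=1_{\mathcal E}\sum_i\chi_ix_i$. A permutation that exchanges the two blocks preserves the law of the graph and the event $\mathcal E$, and it changes the sign of $X$. Hence $\mathbb EX=0$.

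The Efron–Stein inequality bounds the variance by half the sum of the mean squared changes caused by resampling each edge. Resampling changes a given edge with probability $O(d/N)$. Applying the inequality to each coordinate of $X$ gives

$$\mathbb E\|X\|^2\le CN^2\cdot\frac dN\cdot\frac{\Lambda^2}{d^2}+CN^4\Pr(\mathcal E^c)\le C\Lambda^2N/d.\tag{8}$$

Taking $x=g_L$ gives $\chi^\top G_L\chi/N=O(1/(\epsilon d))$. Together with $\|\Delta_L\|\le C/\epsilon$, this bounds $y^\top\mathcal X_Ly$.

*Bounding the fluctuations.* Since $P\mathbf 1=\mathbf 1$ and $P=E^{-1}(P_0+\Xi)$, every signal satisfies $[Px]\le Cd^{-1/2}[x]+CN^{-1/2}\|\chi^\top x\|$. Iterating,

$$[Qx]\le C\sqrt\delta\,[x]+CN^{-1/2}\max_{j<M}\|\chi^\top P^jx\|.\tag{9}$$

For a $\Lambda$-stable signal, the last term is $O(\Lambda/\sqrt d)$ by (8). Now (3) follows from $[\varphi(p_\ell)]\le[p_\ell]$ and $[\Psi(p_\ell)\otimes g_\ell]\le[g_\ell]+C\epsilon_\ell^{-1/2}[p_\ell]$. ∎

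## Appendix C. Proofs of Theorem 1 and Proposition 1

*Theorem 1.* Here $0<h_0<1$ and $\epsilon=1$. The matrix $Q-h_0I$ has entries $O(1/d)$, and $\|(Q-h_0I)z\|_\infty=o(d^{-1/2})$. Note that $\mathcal M_2=\mathbb R$ and $\omega_{1,ii}=1-1/\pi$. Up to errors $o(d^{-1/2})$ that are uniform in $i$,

$$s_{1,i}=h_0\Big(1-\frac{z_i}2\Big),\qquad \mu_{2,i}=\frac{h_0}{\sqrt\pi}\Big(1-\frac{h_0z_i}2\Big),\qquad b_{2,i}=h_0^2\sqrt{1-1/\pi}\,\Big(1-\frac{z_i}2\Big).$$

Consequently $a_{2,i}=a_*+a_*'z_i+o(d^{-1/2})$, with constants $a_*\in(0,1)$ and $a_*'>0$.

Each $\sqrt d\,z_i$ is asymptotically normal with variance bounded above and below, and two degrees share only one edge. By Chebyshev's inequality, with probability tending to one, each interval $[2j,2j+1]$ with $0\le j\le r$ contains $\sqrt d\,z_i$ for at least $cN$ nodes. We can thus form $cN$ disjoint $(r+1)$-tuples of nodes within which the numbers $a_{2,i}^2$ are $c/\sqrt d$-separated.

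By Lagrange interpolation, the Vandermonde matrix of each tuple has an inverse of norm at most $Cd^{r/2}$. Hence the $N\times(r+1)$ matrix $U$ with entries $U_{in}=\mu_{2,i}\,a_{2,i}^{2n+1}$, $0\le n\le r$, satisfies $U^\top U\succeq cNd^{-r}I$.

The odd Taylor coefficients of $\kappa_0$ are positive, so $G_3\succeq cQUU^\top Q^\top$. Also $G_{\ell+1}\succeq\frac12QG_\ell Q^\top$ and $K_L\succeq G_L$. The least singular value of $Q$ is at least $h_0-o(1)$. It follows that

$$\sigma_{r+1}\ge cN/d^r.\tag{10}$$

By Lemma 2, $\|W_{r+1}^\top y\|^2\le y^\top\mathcal X_Ly/\sigma_{r+1}\le Cd^r/N$. Since $y=\pm v_2+o(1)$, the theorem follows. ∎

*Proposition 1.* We have $K_2=\mu_2\mu_2^\top+QZQ^\top$, where $Z=(\omega_1+\kappa_0(R_1))\odot T_1$ has bounded norm. Let $\mathcal V=\mathrm{span}(\mathbf 1,\chi)$.

If $k\ge1$, then $Q_0$ has range $\mathcal V$, and $Z\succeq T_1$ by (4). If $k=0$, the off-diagonal entries of $R_1$ are $O(1/d)$, so $Z=Q_0^2+(1-1/\pi)h_0^2I+o(1)$. In both cases, $QZQ^\top$ is within $o(1)$ of a bounded symmetric matrix that preserves $\mathcal V$ and whose eigenvalues on $\mathcal V$ exceed the others by a constant.

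The direction of $E^{1/2}\mu_2=E^{1/2}Qs_1/\sqrt\pi$ is within $o(1)$ of $\mathcal V$. For $k\ge1$ this follows from $Q=Q_0+o(1)$ and Lemma 1(ii), and for $k=0$ from the expansion above. Conjugate $\mathcal X_2$ by a rotation $I+o(1)$ that moves this direction into $\mathcal V$. The rank-one term then preserves the gap, and the Davis–Kahan theorem [13] gives alignment. ∎

## Appendix D. Proof of Lemma 3

Here $\tau_\ell\asymp\delta^\ell$ and $\epsilon_\ell\asymp\delta^{(\ell-1)/2}$ for $\ell\le L$. Define

$$\theta_\ell^2=\delta^\ell\big(N/d+\delta^{-L}d^{-1/2}\big).$$

We will use the following facts:

- $\|z\|=O(\theta_0)$ and $\sqrt{N/d}\le\theta_0=o(\sqrt N)$;
- $\theta_\ell\to\infty$ for $\ell<L$;
- $d^{-1/2}=o(\theta_L)$ and $\theta_L^2\le1+\nu$.

### 1) Counting walks

Call a closed walk *contractible* if its lift to the universal covering tree is closed. A noncontractible walk traverses a cycle. So if it has length $n$, visits $v$ vertices, and uses $m$ distinct edges, then $v\le m\le n$. The expected number of such walks of a given shape is at most $N^v(2d/N)^m\le Cd^n$, and each has $P$-weight at most $(2/d)^n$. Therefore

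$$\text{noncontractible closed walks of a fixed length have total weight }O(1).\tag{11}$$

Root the covering tree at a lift of $i$. Let $r_n(x)$ be the probability that a walk from $x$ is back at $x$ after $2n$ steps without leaving the subtree below $x$. Then $r_0=1$ and

$$r_n(x)=\sum_{m=1}^n\ \sum_{x'\text{ child of }x}\frac{r_{m-1}(x')}{d_xd_{x'}}\,r_{n-m}(x).$$

The bounds on $z$ and $Pz$ give $\sum_{x'}1/(d_xd_{x'})=d^{-1}(1+o(d^{-1/2}))$ uniformly in $x$. By the Catalan recursion, $r_n(x)=\mathrm{Cat}_n\,d^{-n}(1+o(d^{-1/2}))$. Contractible walks have even length, so they contribute $t_m(1+o(d^{-1/2}))$ to $(Q^{2m})_{ii}$, where

$$t_m=h_k^{2m}\,\mathrm{Cat}_{km}\,\delta^m.$$

The remaining contributions are nonnegative, are at most $C\delta^m$, and sum to $O(1)$ by (11). Their Euclidean norm is thus $O(\delta^{m/2})=o(\delta^m\theta_0)$ for $m<L$. Hence

$$\|\mathrm{diag}(T_m)-t_mE^{-1}\mathbf 1\|=o(\delta^m\theta_0),\qquad 1\le m<L.\tag{12}$$

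On the tree, reaching a given vertex at distance $t\ge1$ in $n$ steps requires $(n+t)/2$ steps toward it. Each such step has probability at most $2/d$. If $n\ge2k\ell$, then $(n+t)/2\ge k\ell+1$. So for $i\ne j$, the walks ending at any one lift of $j$ contribute at most $C_0\delta^\ell/d$ to $T_{\ell,ij}$. Put

$$U_{\ell,ij}=(T_{\ell,ij}-C_0\delta^\ell/d)_+\,1_{i\ne j}.$$

Fix a walk from $j$ to $i$. The walks from $i$ to $j$ that close it contractibly all end at the same lift. Thus $U_{\ell,ij}$ is at most twice the $Q^{2\ell}$-weight of those that close it noncontractibly. Using $Q^\top\le CQ$ and (11),

$$\mathrm{tr}\big(Q^mU_\ell(Q^m)^\top\big)\le C\sum_{i\ne j}U_{\ell,ij}(Q^{2m})_{ji}=O(1).\tag{13}$$

### 2) The common direction

Define deterministic unit vectors by $n_2=1$ and $n_{\ell+1}=\Phi_1(n_\ell)$. For $2\le\ell<L$, we have $e_{\ell,i}\to0$ uniformly. By induction, using continuity of $\varphi$ and $Q\ge0$,

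$$p_{\ell,i}/s_{\ell,i}=(n_\ell,0)+o(1)\quad\text{uniformly in }i.$$

The same holds at every point $(\mu,b)$ with $\mu$ in the convex hull of the $\mu_{\ell,i}$ and $b\asymp\delta^{\ell/2}$. The estimate (7) also holds there.

The maps $\varphi$ and $\Psi$ are homogeneous of degrees one and zero. At these points, Euler's identity and (6) give

$$D\varphi[(n_\ell,0)]=n_{\ell+1}+o(1),\qquad \partial_b\varphi=o(1),\qquad D\Psi[(n_\ell,0)]=o\big((\epsilon_\ell\delta)^{-1/2}\big).\tag{14}$$

Let $\mu_\ell^\perp$ be the component of $\mu_\ell$ orthogonal to $n_\ell$.

### 3) Expanding the hidden layers

Put $\beta_1=\mathrm{Cat}_k$ and, for $\ell\ge2$,

$$\beta_\ell=\tfrac12\mathrm{Cat}_{k\ell}+\big(\tfrac12-\tfrac1\pi\big)\mathrm{Cat}_k\,\mathrm{Cat}_{k(\ell-1)}.$$

We claim that for $\ell<L$ there are scalars $b_\ell^*>0$ with $(b_\ell^*)^2\sim\beta_\ell h_k^{2\ell}\delta^\ell$ such that

$$\|\mathrm{diag}(S_\ell)-(b^*_\ell)^2E^{-1}\mathbf 1\|=o(\delta^\ell\theta_0),\tag{15}$$

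and, if $\ell\ge2$,

$$[\mu_\ell]=O(\theta_\ell),\qquad[\mu_\ell^\perp]=o(\theta_\ell),\qquad[g_\ell]=O(\epsilon_{\ell-1}^{-1/2}\theta_\ell).\tag{16}$$

Put $p^*_\ell=(\bar\mu_\ell,b_\ell^*)$, with associated quantities $s^*_\ell$ and $e^*_\ell$. Taking square roots in (15), and using (16), gives

$$\|b_\ell-b_\ell^*(\mathbf 1-z/2)\|=o(\theta_\ell),\qquad \|p_\ell-\mathbf 1p^*_\ell\|=O(\theta_\ell).\tag{17}$$

For $\ell=1$, the claim is (12). Let $n<L$, and suppose the claim holds for all $\ell<n$.

*Proving (16) at layer $n$.* The first and third bounds follow from (3). The second is trivial for $n=2$. For $n>2$, (14) shows that the component of $\varphi(p_{n-1})$ orthogonal to the common direction has seminorm at most $[\mu_{n-1}^\perp]+o(\theta_{n-1})=o(\theta_{n-1})$. This signal is $C$-stable, so (9) gives the second bound.

*Proving (15) at layer $n$.* Fix $\ell<n$. Let $\alpha_\ell=\kappa_0(1-(e_\ell^*)^2)$, and let $\alpha_\ell+\alpha_\ell'$ be the average of $\kappa_0$ over $[1-(e_\ell^*)^2,1]$. Then $\alpha_1=\frac12$ and $\alpha_1'=\frac12-\frac1\pi$. For $\ell\ge2$, $\alpha_\ell\to1$ and $\alpha_\ell'\to0$.

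Both $\kappa_0(1-t^2)$ and the average of $\kappa_0$ over $[1-t^2,1]$ are Lipschitz functions of $t\in[0,1]$. Moreover,

$$2(1-R^0_{\ell,ij})=\|a_{\ell,i}-a_{\ell,j}\|^2+e_{\ell,i}^2+e_{\ell,j}^2.\tag{18}$$

Combining these facts with (5),

$$|\omega_{\ell,ij}-\alpha_\ell-\alpha'_\ell1_{i=j}|\le\xi_i+\xi_j+C\delta^{-\ell}T_{\ell,ij}1_{i\ne j}.$$

Here $\xi=0$ for $\ell=1$, and $\xi_i=C\delta^{-1/2}\|p_{\ell,i}-p^*_\ell\|$ otherwise. By (17), $\|\xi\|=o(\theta_0)$.

For $i\neq j$, we have $\delta^{-\ell}T_{\ell,ij}^2\le CT_{\ell,ij}/d+CU_{\ell,ij}$. Enlarge $\xi$ to absorb the term $C/d$ and the relative errors in (15). We obtain

$$\omega_\ell\odot S_\ell=\alpha_\ell S_\ell+\alpha_\ell'(b^*_\ell)^2E^{-1}+F_\ell,\qquad|F_{\ell,ij}|\le(\xi_i+\xi_j)T_{\ell,ij}+CU_{\ell,ij},$$

still with $\|\xi\|=o(\theta_0)$. Unrolling (2),

$$S_n=\Big(\prod_{j<n}\alpha_j\Big)T_n+\sum_{\ell<n}\Big(\prod_{\ell<j<n}\alpha_j\Big)\Big(\alpha'_\ell(b_\ell^*)^2T_{n-\ell}+Q^{n-\ell}F_\ell(Q^{n-\ell})^\top\Big).\tag{19}$$

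Put $m=n-\ell$. The contribution of $\xi$ to the $i$th diagonal entry of the last term is at most

$$C\sum_j(Q^m)_{ij}(Q^{2\ell+m})_{ji}\,\xi_j.$$

The row and column sums of this coefficient matrix are diagonal entries of $Q^{2n}$, so they are $O(\delta^n)$. By Schur's test, this contribution has norm $o(\delta^n\theta_0)$.

The contribution of $U_\ell\le T_\ell$ has entries at most $C\delta^n$, and their sum is $O(1)$ by (13). Its norm is therefore $O(\delta^{n/2})=o(\delta^n\theta_0)$.

Applying (12) to the other terms of (19) proves (15), with

$$(b_n^*)^2\sim\tfrac12t_n+\big(\tfrac12-\tfrac1\pi\big)t_1t_{n-1}.$$

This completes the induction. By (3), we also have $[\mu_L]=O(\theta_L)$.

### 4) The length of the filtered degree sequence

For fixed $n$, the quantity $d^{n/2}\mathbf 1^\top\Xi^n\mathbf 1/N$ tends to $\mathrm{Cat}_{n/2}$ for even $n$ and to zero for odd $n$. This is Wigner's moment count. The diagonal of $\Xi$ is $O(1/N)$ and can be dropped. A walk contributes to the mean only if it uses every edge at least twice. A shape with $v$ vertices and $m\le n/2$ edges contributes $O(N^{v-1}(d/N)^md^{-n/2})$. Only trees with every edge traversed exactly twice survive. Each contributes $1+o(1)$, because $d=o(N)$ and all expected degrees are asymptotic to $d$. The same count over pairs of walks sharing an edge gives variance $O(1/N)$.

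The limits are the return moments of the half-line graph at its endpoint. Inserting $\Pi$ between consecutive factors removes the paths that return early. Thus

$$\frac{d^{k+1}}N\,\|(\Pi\Xi)^{k+1}\mathbf 1\|^2\to\mathrm{Cat}_k.$$

For every vector $x$,

$$\|\Pi Px-\Pi\Xi\Pi x\|\le o(d^{-1/2})[x]+C|\chi^\top x|/\sqrt N.$$

Apply this repeatedly, starting from $z=\Xi\mathbf 1$ and using (8). Powers of $P$ above $k$ contribute at lower order. We obtain

$$\|\Pi Qz\|^2\sim h_k^2\,\mathrm{Cat}_k\,\delta N/d,\qquad\chi^\top Qz=O(\sqrt{N/d}).\tag{20}$$

### 5) The common part of the kernel

From here on, an omitted layer index means $L-1$. Define

$$\gamma=\frac{\|\bar g\|^2}{\sqrt2\,\pi e^*(s^*)^2}\asymp\frac1\epsilon,\qquad \zeta=-\frac{b^*}2\,\partial_b\Psi(p^*)\otimes\bar g.$$

By (6), $\|\zeta\|^2\sim\gamma(b^*)^2/8$, which is bounded. We claim that

$$\Psi(p_i)\otimes g_i=\Psi(p^*)\otimes\bar g+z_i\zeta+\varrho_i,\qquad\|\varrho\|=o(\sqrt\gamma\,\theta_{L-1}).\tag{21}$$

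Replacing $g_i$ by $\bar g$ stays within this error, by (16) and $\epsilon=o(\epsilon_{L-2})$. So does replacing $p_i$ by $(\bar\mu,b^*(1-z_i/2))$, by (7), (14), (16), and (17).

It remains to expand in $b$. Write $\Psi=\Phi_0(t\mu/\|\mu\|)$ with $t=\sqrt{1-e^2}$. Since $\kappa_{0,n}\le Cn^{-3/2}$, the $j$th derivative in $t$ has squared norm $O(e^{1-4j})$ for $j=1,2$. Also $\partial_bt=O(e/s)$ and $\partial_b^2t=O(s^{-2})$. Hence $\|\partial_b^2\Psi\|\le Ce^{-3/2}s^{-2}$. The Taylor remainder at node $i$ is then $O(\sqrt\gamma\,b^*z_i^2)$, and $\|z\|_\infty\to0$ proves (21).

Apply (9) to $\varrho$. Its community terms are controlled by applying (8) separately to $\Psi(p)\otimes g$ and to $z$. Since $[\mu_L]=O(\theta_L)$ and $\gamma\to\infty$,

$$\|g_L-\mathbf 1\bar g_L-(\Pi Qz)(0\oplus\zeta)\|=o(\sqrt\gamma\,\theta_L).\tag{22}$$

By (21), the second component of $\bar g_L$ is $\Psi(p^*)\otimes\bar g+o(\sqrt\delta)$. Also

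$$\langle\partial_b\Psi,\Psi\rangle=\tfrac12\partial_b\kappa_0(1-e^2)=O(1/s)=o(\|\partial_b\Psi\|).$$

As $\|\bar g_L\|\asymp\sqrt\delta$, the vector $0\oplus\zeta$ is asymptotically orthogonal to $\bar g_L$. Set

$$f_i=\frac{\langle g_{L,i},\bar g_L\rangle}{\sqrt\gamma\,\|\bar g_L\|},\qquad q=\frac{b^*}{\sqrt8}\,\Pi Qz.$$

By (20), $\chi^\top q=o(\sqrt N)$ and

$$\|q\|^2\sim\tfrac18\beta_{L-1}\mathrm{Cat}_k\,h_k^{2L}\,\nu=\tfrac12h(\lambda)^{2L}\,\nu/\nu_*.$$

Split each $g_{L,i}$ into its components along and orthogonal to $\bar g_L$. Then (22) gives

$$\gamma^{-1}G_L=ff^\top+qq^\top+o(1+\nu).$$

The constant part of $f$ has squared norm of order $N\delta\epsilon\asymp N\delta^{L/2}\gg1+\nu$, while $[f]=O(\theta_L)$. This proves the claims about $f$.

### 6) The local part of the kernel

By (2) and Lemma 1, $\Delta_L=QJQ^\top+o(\gamma)$. Write $|\cdot|_1$ for the entrywise $\ell_1$ norm. For $\ell<L$,

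$$\sum_{ij}T_{\ell,ij}^2\le CN\tau_{2\ell}=o(N\delta^\ell).\tag{23}$$

We have $|\omega_{1,ij}-\frac12|\le CT_{1,ij}/\delta$, and $\omega_{\ell,ij}\to1$ uniformly for $\ell\ge2$ by Step 2. Thus (2) and (23) give $|S-\frac12T|_1=o(N)$.

By (16) and (17), all but $o(N)$ nodes satisfy $\|p_i-p^*\|=o(b^*)$ and $\|g_i-\bar g\|=o(\|\bar g\|)$. The row sums of $T$ are bounded. Using (23), we can therefore discard pairs of total $T$-mass $o(N)$ so that every remaining pair consists of two such nodes and has $T_{ij}=o(\delta^{L-1})$.

For the remaining pairs, (18) gives $1-R^0_{ij}\sim(e^*)^2$, while $R_{ij}-R^0_{ij}=o((e^*)^2)$. Since $\kappa_0'(1-e^2)\sim1/(\sqrt2\pi e)$, we get $J_{ij}=(1+o(1))\gamma S_{ij}$. On the discarded pairs, we use $J\le C\gamma T$.

It follows that $X=J-\frac\gamma2T$ satisfies $|X|_1=o(\gamma N)$ and $\|X\|=O(\gamma)$. Because $Q_0=(\mathbf 1\mathbf 1^\top+h(\lambda)\chi\chi^\top)/N$,

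$$\|QXQ^\top\|\le C|X|_1/N+o(\gamma)=o(\gamma).$$

Hence $\Delta_L=\frac\gamma2Q_0^{2L}+o(\gamma)$. Adding the common part completes the proof. ∎

## Appendix E. Proofs of Theorem 2 and Corollary 1

By passing to subsequences, we may assume that either $\liminf N\delta^L>0$ or $N\delta^L\to0$. In the second case $\nu\to0$, so only part (a) is at issue.

*The case $\liminf N\delta^L>0$.* Conjugate Lemma 3 by $E^{1/2}=I+o(1)$. Up to an error of norm $o(1+\nu)$, the matrix $\gamma^{-1}\mathcal X_L$ is a sum of three mutually orthogonal rank-one terms:

| Direction, up to $o(1)$ | Eigenvalue |
|---|---|
| $\mathbf 1$ | $\gg1+\nu$ |
| $\chi$ | $\frac12h(\lambda)^{2L}$ |
| $\Pi Qz$ | $\frac12h(\lambda)^{2L}\nu/\nu_*$ |

When $\nu\to0$, the last term is absorbed in the error. Under either hypothesis of the theorem, the last two eigenvalues differ by at least $c(1+\nu)$. The Davis–Kahan theorem gives both conclusions.

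*The case $N\delta^L\to0$.* Let $\mathcal V=\mathrm{span}(\mathbf 1,\chi)$. Lemma 1 gives $[b_\ell]\le C\sqrt{N\tau_\ell}$. By (3) and induction, with probability tending to one $[p_\ell]\le C\sqrt{N\tau_\ell}$, and

$$[g_{\ell+1}]^2=O\big(\epsilon_\ell^{-1}(N\delta^{\ell+1}+1/d)\big).$$

In particular, $[g_L]^2=o(1/\epsilon)$. By (2), $\Delta_L=QZQ^\top$ with $\|Z\|\le C/\epsilon$, and $Q_0$ has range $\mathcal V$. Consequently,

$$x^\top K_Lx=o(1/\epsilon)\quad\text{uniformly over unit vectors }x\perp\mathcal V.\tag{24}$$

We next show that $\sigma_2\ge c/\epsilon$. At layer $L-1$, put $Y_{ij}=\kappa_0'(R^0_{ij})\,G_{ij}/(s_is_j)$. Then $Y\succeq0$ and $0\le Y_{ij}\le C/\epsilon$. By (4), $J\succeq Y\odot S$.

At least $3N/4$ nodes satisfy $\|p_i-\bar p\|\le C\sqrt{\tau_{L-1}}$. For any two of them, (18) gives $1-R^0_{ij}\le C\epsilon^2$, so $Y_{ij}\ge c/\epsilon$. Choose one such node $i_0$ and let $\psi_i=Y_{ii_0}/\sqrt{Y_{i_0i_0}}$. Then $Y\succeq\psi\psi^\top$ and $0\le\psi_i\le C\epsilon^{-1/2}$. The average of $\psi$ over each block is at least $c\epsilon^{-1/2}$. By Lemma 1,

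$$K_L\succeq c\,Q\,\mathrm{diag}(\psi)\,T_{L-1}\,\mathrm{diag}(\psi)\,Q^\top=c\,Q_0\,\mathrm{diag}(\psi)\,Q_0^{2L-2}\,\mathrm{diag}(\psi)\,Q_0+o(1/\epsilon).$$

In the basis of normalized block indicators, the compression of $\mathrm{diag}(\psi)$ to $\mathcal V$ is diagonal, and its entries are the two block averages. The eigenvalues of $Q_0$ on $\mathcal V$ are $1$ and $h(\lambda)>0$. Hence $\sigma_2\ge c/\epsilon$.

For a unit vector $x\perp E^{1/2}\mathcal V$, (24) now gives $\|W_2^\top x\|^2\le x^\top\mathcal X_Lx/\sigma_2=o(1)$. Since $E^{1/2}\mathcal V$ is within $o(1)$ of the span of $V_2$, alignment holds. ∎

*Corollary 1.* By (10) for $k=0$, and by the first case above for $k\ge1$, we have $\sigma_2\ge c\nu/\epsilon$. Lemma 2 then gives $y^\top\mathcal X_Ly\le C\sigma_2/\nu$.

The matrix $M_t=I-(I-\eta\mathcal X_L)^t$ satisfies $0\preceq M_t\preceq I$ and $M_t\preceq t\eta\mathcal X_L$. Therefore

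$$\|M_tv_2\|\le\|M_ty\|+o(1)\le C\sqrt{t\eta\sigma_2/\nu}+o(1).$$

Finally, $\|x_0-\hat x_t\|\ge\langle v_2,v_2-M_tx\rangle\ge1-\|M_tv_2\|\,\|x\|$. ∎
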